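# Depth Makes Quantile Recalibration Optimal for Small Corruptions in Wide Random ReLU Networks in the Ordered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Quantile Recalibration (AQR) adapts a network at test time by restoring the one-dimensional distribution of every channel. Its existing guarantee covers a single layer and assumes that the corruption acts monotonically on each channel. We determine what many layers of AQR do to a general corruption of the input. We consider infinitely wide ReLU networks with Gaussian weights and population statistics. The data have unit norm and a smooth positive density on a closed manifold of dimension at least three. Corruptions are deterministic and are treated to first order in their size. In the ordered phase of the network, we prove that AQR removes the whole corruption in the limit of large depth, except for the component that preserves the data distribution. For smooth corruptions, this matches a lower bound for all label-free methods. Matching means and variances instead leaves some removable corruptions almost intact at every depth, and so does AQR under He initialization. For corruptions of any size, we prove that mean–variance matching in deep, infinitely wide random linear networks equalizes the entire spectrum whenever the source and target covariances commute and no source direction is lost.

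## 1. Introduction

A simple way to adapt a network to corrupted inputs is to repair its internal statistics. Test-time normalization (TTN) restores the mean and variance of each channel [13, 16, 19]. AQR, introduced by Mehrbod et al. [15], restores all of its quantiles. Neither method uses labels, gradients or any statistic that involves two channels.

It is not clear why this should be enough. Blur and elastic distortion mix the input coordinates, so a corrupted pre-activation is generally not a function of its clean value. The analysis in [15] assumes that it is an increasing function of that value, in which case one layer of AQR inverts it. In practice AQR is applied at many layers to corruptions outside this model.

We ask how much of a general input corruption channel-wise recalibration can remove, and whether depth helps. We answer this for infinitely wide random networks with population statistics. The first three contributions concern ReLU networks, data on a closed manifold and deterministic corruptions, to first order in their size.

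- **Optimality.** In the ordered phase, the error of AQR decreases with depth to the error caused by the divergence-free part of the corruption. Everything else is removed, including all displacement off the data manifold. For smooth corruptions, no label-free method can guarantee less.
- **Separation from TTN.** In the same networks, there are corruptions that deep AQR removes entirely and that TTN leaves almost intact at every depth.
- **Dependence on the phase.** Without biases, or with weight variance above the critical value, some removable corruptions survive AQR almost intact at every depth.
- **Corruptions of any size.** In linear networks, when the covariances commute and no source direction is lost, deep TTN converges to spectrum equalization. So does AQR on Gaussian data.

## 2. Related Work

TTN descends from AdaBN [13], and the percentile map of AQR comes from neuron editing [2]. Mehrbod et al. [15] prove exact recovery and a finite-sample bound for one layer under monotone channel corruptions. Danda et al. [9] train an input adapter to match multivariate geometric quantiles. Their guarantee assumes that the adapter is identifiable from distributions. We assume neither monotonicity nor identifiability, and nothing is trained.

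Matching one-dimensional marginals along random rotations underlies Gaussianization [6] and iterative distribution transfer [17]. Known results include convergence with decaying steps under additional assumptions [14], lower bounds on depth [10] and rates for Gaussian laws [23]. Cozzi and Santambrogio [8] prove that the continuous flow converges to a Gaussian target and show that it does not generally produce the optimal transport map. These works transport one distribution to another in a fixed Euclidean space. Here each layer re-embeds both distributions nonlinearly, and the error is measured sample by sample.

The ordered phase comes from the mean-field theory of random networks [11, 18, 20], and we use the arc-cosine kernel [7]. Our decomposition of a corruption is the Helmholtz decomposition, which is the linearization of Brenier's polar factorization [5]. Lemma 3 is a form of the first-order calculus on Wasserstein space [1]. We estimate channel densities by Berman's Fourier method for local times [4]. The limit in Theorem 3 is the classical spectrum-matching filter for blind deconvolution [21], and coincides with correlation alignment [22].

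## 3. Methodology

### 3.1. Setup Phase: Source Data and Network

The source distribution $P$ has a smooth positive density on a compact smooth submanifold $\mathcal X$ of the unit sphere in $\mathbb R^d$. The manifold has no boundary, has dimension $k\ge3$ and may be disconnected.

The network is fully connected, with ReLU activations, independent $N(0,\sigma_w^2/\text{fan-in})$ weights and $N(0,\sigma_b^2)$ biases. The **ordered phase** is $\sigma_w^2<2$, $\sigma_b>0$. He initialization [12] is $\sigma_w^2=2$, $\sigma_b=0$.

ReLU and both adaptation methods commute with positive rescaling. We can therefore rescale each layer so that, at width $m$, its outputs are $\sqrt{2/m}\,(w\cdot h_l+\beta_lb)_+$. Here $w$ and $b$ are standard Gaussian, and

$$\beta_l=\beta_0(\sigma_w^2/2)^{-l/2},\qquad \beta_0=\sigma_b\sqrt d/\sigma_w .$$

At infinite width, averages over channels become expectations. Put $H_0=\mathbb R^d$ and $h_0(x)=x$. A *channel* of layer $l$ is a pair $(w,b)$, where $w$ has independent standard Gaussian coordinates in an orthonormal basis of $H_l$, and $b$ is an independent standard Gaussian. Let $H_{l+1}$ be the $L^2$ space of functions of the channel. The clean pre-activations and features are

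$$a_l(x)=w\cdot h_l(x)+\beta_lb,\qquad h_{l+1}(x)=\sqrt2\,(a_l(x))_+\in H_{l+1}.$$

The setup phase stores, for each channel, the law of $a_l(x)$ under $x\sim P$.

### 3.2. Inference Phase: Recalibration at Every Layer

Let $A$ and $B$ be the source and test-time pre-activations of one channel, viewed as random variables over the data. The two methods are

$$\mathrm{AQR}(B;A)=F_A^{-1}(F_B(B)),\qquad \mathrm{TTN}(B;A)=\mathbb EA+\frac{\mathrm{sd}(A)}{\mathrm{sd}(B)}(B-\mathbb EB).$$

For a method $\mathcal R$, the adapted network starts from the corrupted input $\hat h_0$ and computes

$$\hat h_{l+1}=\sqrt2\,\big(\mathcal R(w\cdot\hat h_l+\beta_lb;\ a_l)\big)_+ .$$

### 3.3. Analysis of a Deep Model

**Main objective.** As in [15], we measure the distance between the adapted and clean features of the same sample:

$$\mathrm{MSE}_L=\mathbb E_P|\hat h_L-h_L|^2 .$$

**Corruption model.** The network receives $\hat h_0=T_\varepsilon(x)$. Here $T_\varepsilon$ is any family of maps from $\mathcal X$ to the unit sphere such that $T_\varepsilon(x)$ has an atomless law and

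$$T_\varepsilon(x)=x+\varepsilon\xi(x)+o(\varepsilon)\quad\text{in }L^2(P;\mathbb R^d).$$

The direction $\xi$ need not be smooth or tangent to $\mathcal X$. The *first-order error* is

$$\mathcal E_L^{\mathcal R}(\xi)=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\,\mathrm{MSE}_L .$$

**Invisible directions.** Let $\mathcal N$ be the space of square-integrable fields $\eta$ tangent to $\mathcal X$ such that $\mathbb E_P[\eta\cdot\nabla\psi]=0$ for every $\psi\in C^1(\mathcal X)$. These divergence-free fields move the samples without changing their distribution to first order. We write $\xi_0$ for the orthogonal projection of $\xi$ onto $\mathcal N$. All gradient fields, and all fields normal to $\mathcal X$, have $\xi_0=0$.

**Remark (units).** Without adaptation, the first-order error equals $\|\xi\|^2$ at every depth. In the ordered phase, distances between clean features also stay comparable to distances between inputs (Lemma 1). A decrease of $\mathcal E_L$ is therefore not an effect of the network contracting its inputs.

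## 4. Results

### 4.1. Main Results

**Theorem 1 (Deep AQR removes everything visible).** *In the setting of Section 3, for all $\sigma_w>0$, $\sigma_b\ge0$ and both methods, the first-order error exists and satisfies*

$$\|\xi_0\|^2\le\mathcal E^{\mathcal R}_{L+1}(\xi)\le\mathcal E^{\mathcal R}_L(\xi)\le\|\xi\|^2 .$$

*In the ordered phase, for every corruption direction $\xi$,*

$$\lim_{L\to\infty}\mathcal E_L^{\mathrm{AQR}}(\xi)=\|\xi_0\|^2 .$$

A *label-free method* is any rule that outputs a feature from a corrupted input and the full joint law of the corrupted inputs. It may know $P$ and the network.

**Proposition 1 (Lower bound).** *In the setting of Section 3, let $\xi$ be a smooth corruption direction. There are two corruptions, with directions $(\xi-\xi_0)\pm\xi_0$, such that for each $L$ every label-free method has*

$$\mathrm{MSE}_L\ge\varepsilon^2\|\xi_0\|^2-o(\varepsilon^2)$$

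*on at least one of them.*

In the ordered phase, deep AQR attains this value on both corruptions. To first order, one-dimensional marginals at many layers are thus as useful as the joint distribution.

### 4.2. Ablation on the Quantiles and on the Phase

**Theorem 2 (Both ingredients matter).** *In the setting of Section 3, consider either of these cases:*

*(a) the network is in the ordered phase and $\mathcal R=\mathrm{TTN}$;*

*(b) $\sigma_b=0$ or $\sigma_w^2>2$, and $\mathcal R$ is AQR or TTN.*

*For every $\delta>0$ there is a smooth gradient field $\xi$, which therefore has $\xi_0=0$, such that $\|\xi\|=1$ and*

$$\mathcal E_L^{\mathcal R}(\xi)\ge1-\delta\qquad\text{for all }L.$$

For $\sigma_b>0$, the optimality of deep AQR therefore has a threshold at $\sigma_w^2=2$. We do not settle the boundary case $\sigma_w^2=2$, $\sigma_b>0$.

**Intuition.** In the ordered phase the feature embedding settles down, and each new layer inspects fresh projections of nearly the same object. In case (b), the channels oscillate more and more rapidly over the data. Their marginals respond less and less to the corruption, and the total response over all layers is finite.

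### 4.3. Corruptions of Any Severity

For linear networks we can drop the smallness assumption. Take $h_{l+1}=w\cdot h_l$ and $\hat h_{l+1}=\mathcal R(w\cdot\hat h_l;\,w\cdot h_l)$, still at infinite width.

**Theorem 3 (Depth equalizes the spectrum).** *Let the clean input $x$ and the corrupted input $x'$ be any square-integrable random vectors in $\mathbb R^d$. Suppose their covariances $\Sigma\ne0$ and $\Sigma'$ commute, and $\ker\Sigma'\subseteq\ker\Sigma$. Using the pseudo-inverse, put*

$$\hat x=\mathbb Ex+\Sigma^{1/2}\Sigma'^{-1/2}(x'-\mathbb Ex').$$

*With TTN in the linear network, $\mathbb E|\hat h_L-h_L(\hat x)|^2\to0$, and hence $\mathrm{MSE}_L\to\mathbb E|\hat x-x|^2$. The same holds for AQR when $x$ and $x'$ are Gaussian.*

The covariances commute for any two stationary scalar signals on a periodic grid. Recovery is exact, meaning $\hat x=x$, when $x'=Kx+\nu$, where $K$ is a positive definite blur commuting with $\Sigma$ and $\nu$ is independent noise with values in $\ker\Sigma$. The blur and the noise may be arbitrarily strong.

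### 4.4. Finite Width

**Proposition 2.** *Fix $L$ and $T_\varepsilon$ in the setting of Section 3. As all widths tend to infinity, the error $\mathrm{MSE}_L$ of the finite network converges in probability to its infinite-width value. At finite width, AQR breaks ties at random, and TTN returns the source mean on a constant channel.*

In the ordered phase, Theorem 1 therefore has a finite form. For each corruption family and each $\delta>0$ there is a depth $L$ with the following property. For all small $\varepsilon$, AQR in all sufficiently wide networks achieves $\mathrm{MSE}_L\le\varepsilon^2(\|\xi_0\|^2+\delta)$ with probability at least $1-\delta$.

## 5. Conclusion

We showed that depth can turn channel-wise quantile matching into a complete multivariate correction. For small deterministic corruptions of manifold data in infinitely wide random ReLU networks, (1) deep AQR is optimal in the ordered phase, (2) TTN is not, and (3) AQR loses this property under He initialization. For linear networks and commuting covariances, we also found the limit for corruptions of any size. The analysis uses population statistics and gives no rate in the depth. Trained weights, finite batches and large corruptions in nonlinear networks remain open.

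## A. First-Order Analysis of Recalibration

**Setting and Notation.** We write $|\cdot|$ for the norm of a feature space and $\|\cdot\|_P$ for the $L^2$ norm over $x$ in a fixed channel. The $L^2$ norm over all variables is $\|\cdot\|$. Constants $c,C>0$ may depend on $P$, $\sigma_w$ and $\sigma_b$. For $x,x'\in\mathcal X$ we put $r=|x-x'|$. Since $k\ge3$,

$$\sup_x\int r^{-5/2}\,dP(x')<\infty. \tag{1}$$

Let $H$ be a separable Hilbert space and $v\in L^2(P;H)$. Put $Jv=w\cdot v$. The map $J$ is an isometry, and $\mathbb E_w\|Jv\|_P^4\le3\|v\|^4$.

For $y:\mathcal X\to H$ and $f=w\cdot y$, let $\Pi[y]$ be the orthogonal projection that acts in each channel as

- the conditional expectation $\mathbb E_P[\,\cdot\mid f]$, for AQR;
- the projection onto $\mathrm{span}\{1,f\}$, for TTN.

Put $y_l=h_l-\mathbb E_Ph_l$, $\Pi_l=\Pi[y_l]$ and $G_l=\sqrt2\,\mathbf 1\{a_l>0\}$.

A function of the channel is *odd* if it changes sign under $(w,b)\mapsto(-w,-b)$. Each $Jv$ is odd, and $\Pi_l$ preserves oddness. The values of $G_l^2$ at opposite channels sum to $2$ almost surely. Hence, for each $x$,

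$$\mathbb E_{w,b}[G_l^2FF']=\mathbb E_{w,b}[FF']\qquad\text{for odd }F,F'. \tag{2}$$

Each $h_l$ is Lipschitz, and $a_l(x)\ne0$ almost surely for unit $x$. Dominated convergence gives the directional derivatives

$$Dh_{l+1}(x)e=G_l(x)\,w\cdot Dh_l(x)e .$$

By (2), each $Dh_l(x)$ is an isometry. We write $Dh_l[\xi]$ for the field $x\mapsto Dh_l(x)\xi(x)$.

Call $y$ *$K$-regular* if its $C^{1,1/4}$ norm in a fixed finite atlas is at most $K$ and $|y(x)-y(x')|\ge r/K$.

**Proof Strategy and Key Lemmas.** We first control the clean features and the densities of their channels. We then differentiate one recalibration step and obtain a linear recursion for the error.

**Lemma 1 (Feature Geometry).** *Let $x\ne x'$, $u=x\cdot x'$ and $d_l=|h_l(x)-h_l(x')|$.*

*(a) We have $\langle h_l(x),h_l(x')\rangle=\kappa_l(u)$ for a power series $\kappa_l$ with nonnegative coefficients. Moreover $d_l\le r$ and $0\le\kappa_l'(u)\le(d_l/r)^3$.*

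*(b) Each $y_l$ is $K$-regular for some $K$. In the ordered phase, $K$ can be chosen independently of $l$.*

*(c) If $\sigma_b=0$ or $\sigma_w^2>2$, then $d_l\le C/l$.*

*Proof.* Put $q_0=1$ and $q_{l+1}=q_l+\beta_l^2$. The arc-cosine formula [7] gives $\kappa_0(u)=u$ and

$$\kappa_{l+1}=q_{l+1}\varphi(\cos\theta_l),\qquad \cos\theta_l=\frac{\kappa_l+\beta_l^2}{q_{l+1}},\qquad \varphi(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.$$

The function $\varphi$ has nonnegative Taylor coefficients, and $\varphi'(\cos\theta)=1-\theta/\pi$. Also $d_l=2\sqrt{q_{l+1}}\sin(\theta_l/2)$, so

$$\frac{d_{l+1}^2}{d_l^2}=1-\frac1\pi\cdot\frac{\int_0^{\theta_l}s\sin s\,ds}{\int_0^{\theta_l}\sin s\,ds}.$$

The quotient of integrals is at most $2\theta_l/3$, because $\sin s/s$ decreases. It is at least $\theta_l/2$, because $\sin(\theta_l/2+z)\ge\sin(\theta_l/2-z)$ for $0\le z\le\theta_l/2$. Thus

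$$1-\frac{2\theta_l}{3\pi}\le\frac{d_{l+1}^2}{d_l^2}\le1-\frac{\theta_l}{2\pi}. \tag{3}$$

Bernoulli's inequality now gives $1-\theta_l/\pi\le(d_{l+1}/d_l)^3$. Since $\kappa_l'=\prod_{i<l}(1-\theta_i/\pi)$, part (a) follows.

The gates $G_l(x)$ and $G_l(x')$ differ with probability $\theta_l/\pi$. By (2) and Cauchy–Schwarz, for unit $e$,

$$|Dh_{l+1}(x)e-Dh_{l+1}(x')e|\le|Dh_l(x)e-Dh_l(x')e|+C\theta_l^{1/4}.$$

We have $\theta_l\le Cr/\sqrt{q_{l+1}}$, and the lower bound in (3) is at least $1/3$. This proves that each $y_l$ is regular. In the ordered phase $q_l$ grows geometrically, so $\sum_l\theta_l^{1/4}\le Cr^{1/4}$ and $\prod_l(1-2\theta_l/3\pi)\ge c$. This proves (b).

In case (c), $q_l$ is bounded, so $\theta_l\ge cd_l$. Then (3) gives $1/d_{l+1}\ge1/d_l+c$. ∎

**Lemma 2 (Channel Densities).** *Let $y$ be $K$-regular and $v\in L^2(P;H)$. Put $f=w\cdot y$ and $V=Jv$. The following hold with constants that may also depend on $K$.*

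*(a) Almost surely $f\in C^{1,1/5}$, with derivative $w\cdot Dy$. Every moment of its $C^{1,1/5}$ norm is bounded.*

*(b) Almost surely the measures $f_\#P$ and $f_\#(VP)$ have continuous densities $p$ and $j$, so that $\mathbb E_P[V\mid f]=(j/p)(f)$. They satisfy*

$$\mathbb E_w\|p\|_{C^{1/4}}^2\le C,\qquad \mathbb E_w\|j\|_{C^{1/4}}^2\le C\|v\|^2 .$$

*(c) For all $x$ and $\tau>0$, $\ \mathbb P_w\big(p(f(x))<\tau\big)\le C\tau^c$.*

*Proof.* Part (a) is Kolmogorov's continuity criterion, applied to $f$ and to the Gaussian fields $w\cdot\partial_iy$.

For (b), put $\hat j(\lambda)=\mathbb E_P[Ve^{i\lambda f}]$ and $\Delta=y(x)-y(x')$. Gaussian integration gives

$$\mathbb E_w|\hat j(\lambda)|^2=\iint\Big(\langle v(x),v(x')\rangle-\lambda^2\langle v(x),\Delta\rangle\langle v(x'),\Delta\rangle\Big)e^{-\lambda^2|\Delta|^2/2}\,dP\,dP. \tag{4}$$

By (1) and the Schur test,

$$\mathbb E_w\int(1+|\lambda|)^{3/2}|\hat j|^2\,d\lambda\le C\iint\frac{|v(x)||v(x')|}{r^{5/2}}\,dP\,dP\le C\|v\|^2 .$$

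The Sobolev embedding $H^{3/4}(\mathbb R)\subset C^{1/4}(\mathbb R)$ gives the claim for $j$. For $p$, replace the bracket in (4) by $1$.

For (c), work in a chart that contains a ball of fixed radius around $x$. The Gaussian variable $\partial_1f(x)$ has variance at least $c$. For small $s$, outside an event of probability $Cs$, we therefore have $|\partial_1f(x)|\ge s$ and $\|f\|_{C^{1,1/5}}\le1/s$.

In that case $s/2\le|\partial_1f|\le1/s$ on a cube of side $cs^{10}$ centered at $x$. Consider the segments that cross this cube parallel to the first axis, at distance at most $c's^{12}$ from $x$. Along each of them, $f$ sweeps a common neighborhood of $f(x)$. A change of variables gives $p\ge cs^{12(k-1)+1}$ on that neighborhood, which proves (c). ∎

**Lemma 3 (Derivative of Recalibration).** *Let $A\in L^2$ have a density. Let $B_\varepsilon=A+\varepsilon V+o(\varepsilon)$ in $L^2$ have atomless laws. For both methods,*

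$$\|\mathcal R(B_\varepsilon;A)-A\|\le2\|B_\varepsilon-A\|,\qquad \mathcal R(B_\varepsilon;A)=A+\varepsilon(V-U)+o(\varepsilon).$$

*Here $U=\mathbb E[V\mid A]$ for AQR, and $U$ is the projection of $V$ onto $\mathrm{span}\{1,A\}$ for TTN.*

*Proof.* Write $W_2$ for the Wasserstein distance between laws. AQR moves $B_\varepsilon$ by $W_2(B_\varepsilon,A)$. TTN moves it by the Euclidean distance between the two (mean, standard deviation) pairs. Both quantities are at most $\|B_\varepsilon-A\|$, which proves the inequality. The expansion for TTN follows by differentiating its formula.

For AQR, we first show that

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}W_2(A+\varepsilon V,A)\le\|U\|. \tag{5}$$

Both sides are Lipschitz in $V$. We may therefore assume that $V$ takes finitely many values, all in $[-M,M]$.

Fix $R>2M$, and cut the line into intervals of length $R\varepsilon$. Let $I$ be the interval containing $A$. Given $I$, draw $\tilde A$ uniformly from $I$, independently of $V$. The total variation distance between the laws of $(A,V)$ and $(\tilde A,V)$ tends to zero, because local averages of an integrable function converge in $L^1$. Coupling conditionally on $I$ then gives

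$$W_2(A,\tilde A)=o(\varepsilon),\qquad W_2(A+\varepsilon V,\tilde A+\varepsilon V)=o(\varepsilon).$$

Given $I$, compare $\tilde A+\varepsilon V$ with $\tilde A+\varepsilon\mathbb E[V\mid I]$. Their distribution functions agree at the points of $I$ farther than $M\varepsilon$ from its ends. Their quantile functions therefore agree outside a set of measure $2M/R$, and they differ by at most $2M\varepsilon$ everywhere. Since $\|\mathbb E[V\mid I]\|\le\|U\|$,

$$W_2(\tilde A+\varepsilon V,\tilde A)\le\varepsilon\big(\sqrt{8M^3/R}+\|U\|\big).$$

Letting $\varepsilon\to0$ and then $R\to\infty$ proves (5).

Now put $Z_\varepsilon=(B_\varepsilon-\mathrm{AQR}(B_\varepsilon;A))/\varepsilon$. By (5), $\limsup\|Z_\varepsilon\|\le\|U\|$. Let $g\in C_c^\infty(\mathbb R)$ have primitive $\Gamma$. The output of AQR has the law of $A$, so Taylor's formula gives

$$0=\mathbb E\,\Gamma(\mathrm{AQR}(B_\varepsilon;A))-\mathbb E\,\Gamma(A)=\varepsilon\,\mathbb E[g(A)(V-Z_\varepsilon)]+o(\varepsilon).$$

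Such variables $g(A)$ approximate $U$ in $L^2$. Hence $\langle Z_\varepsilon,U\rangle\to\|U\|^2$, and it follows that $Z_\varepsilon\to U$. ∎

**Lemma 4 (Error Recursion).** *For both methods, $\hat h_l=h_l+\varepsilon v_l+o(\varepsilon)$, where*

$$v_0=\xi,\qquad v_{l+1}=G_l(I-\Pi_l)Jv_l. \tag{6}$$

*Thus $\mathcal E_L^{\mathcal R}(\xi)=\|v_L\|^2$. The recursion has the following properties.*

*(a) $\|v_{l+1}\|^2=\|v_l\|^2-\|\Pi_lJv_l\|^2$.*

*(b) For $\eta\in\mathcal N$, $\ \langle v_l,Dh_l[\eta]\rangle=\langle\xi,\eta\rangle$. If $\xi\in\mathcal N$, then $v_l=Dh_l[\xi]$.*

*(c) $\|v_L-Dh_L[\xi]\|^2\le\sum_{l<L}\Lambda_l(\xi)$, where $\Lambda_l(\xi)=\|\Pi_l^{\mathrm{AQR}}JDh_l[\xi]\|^2$.*

*Proof.* We first exclude ties. Suppose $\hat h_l(x)\ne\hat h_l(x')$ for almost every pair, as is true for $l=0$. Then almost every channel is atomless, both before and after recalibration. The recalibrated pre-activation is odd in the channel, so its positive part determines it. Hence $\hat h_{l+1}$ also separates almost every pair.

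By Lemmas 1(b) and 2(b), almost every clean channel has a density. Assume the expansion at layer $l$. Every sequence $\varepsilon\to0$ has a subsequence along which the expansion of the pre-activation holds in $L^2(P)$ for almost every channel. Apply Lemma 3 in each of those channels. Its inequality provides uniform integrability over channels. ReLU is Lipschitz and $a_l\ne0$ almost everywhere, so (6) follows.

Part (a) follows from (2). For (b), let $f=w\cdot y_l$, and let $g,\Gamma$ be as in the proof of Lemma 3. Then

$$\mathbb E_P\big[g(f)\,JDh_l[\eta]\big]=\mathbb E_P[\eta\cdot\nabla\Gamma(f)]=0 .$$

So $\Pi_lJDh_l[\eta]=0$ for both methods, and (b) follows from (2) and (6).

For (c), put $t_l=Dh_l[\xi]$. Then

$$v_{l+1}-t_{l+1}=G_l\big[(I-\Pi_l)J(v_l-t_l)-\Pi_lJt_l\big].$$

The two terms in brackets are odd and orthogonal. The range of the TTN projection lies inside that of the AQR projection. Hence $\|v_{l+1}-t_{l+1}\|^2\le\|v_l-t_l\|^2+\Lambda_l(\xi)$ for both methods. ∎

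## B. Analysis of the Ordered Phase

**Proof Strategy and Key Lemmas.** Monotonicity alone does not identify the limit. The projections change with the layer, and the error could drift into directions that later layers barely see. We rule this out by comparing all deep layers with a single operator. Define the positive contraction

$$\mathcal A[y]=J^*\Pi[y]J\quad\text{on }L^2(P;H).$$

**Lemma 5 (Stability in Operator Norm).** *If $y$ and $y'$ are $K$-regular, then for both methods $\|\mathcal A[y]-\mathcal A[y']\|\le C\|y-y'\|_\infty^c$, with constants that may depend on $K$.*

*Proof.* We may assume $0<s:=\|y-y'\|_\infty\le1$. Take $\|v\|=1$ and $V=Jv$. Write $\Pi,\Pi'$ and $f,f'$ for the two projections and the two fields. Let $p,j$ be the densities of Lemma 2 for $f$.

For $\tau\in(0,1]$, call $w$ *good* if $\|p\|_{C^{1/4}}$, $\|j\|_{C^{1/4}}$ and $\|V\|_P$ are all at most $1/\tau$. The remaining channels have probability at most $C\tau^2$, so they contribute at most $C\tau$ to $\|V\|^2$. Put $g_w=0$ on them.

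For AQR, put $g_w=j/\max(p,\tau)$ on good channels. This function is $\frac14$-Hölder with constant $2\tau^{-4}$. Moreover

$$|\Pi V-g_w(f)|\le|\Pi V|\,\mathbf 1\{p(f)<\tau\}.$$

By conditional Jensen, Cauchy–Schwarz in $w$ and Lemma 2(c),

$$\mathbb E\big[(\Pi V)^2\mathbf 1\{p(f)<\tau\}\big]\le\int\sqrt3\,|v(x)|^2\,\mathbb P_w\big(p(f(x))<\tau\big)^{1/2}dP\le C\tau^c .$$

For TTN, on good channels let $g_w$ be the affine function with $\Pi V=g_w(f)$. Its slope is at most $\|V\|_P/\mathrm{sd}(f)\le C\tau^{-2}$, since $\mathrm{sd}(f)\ge c/\|p\|_\infty$.

In both cases $g_w(f')$ lies in the range of $\Pi'$. Therefore

$$\|(I-\Pi')\Pi V\|\le\|\Pi V-g_w(f')\|\le C(\tau^c+\tau^{-4}s^{1/4}).$$

With $\tau=s^{1/32}$, this is at most $Cs^{c}$. The same bound holds with $y$ and $y'$ exchanged. The lemma now follows from the identity

$$\|(\Pi-\Pi')V\|^2=\langle(I-\Pi')\Pi V,V\rangle+\langle(I-\Pi)\Pi'V,V\rangle .\qquad∎$$

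**Lemma 6 (What Quantiles Cannot See).** *For AQR and regular $y$, every $v\in\ker\mathcal A[y]$ equals $Dy[\eta]$ for some $\eta\in\mathcal N$.*

*Proof.* We have $\Pi[y]Jv=0$, so $\mathbb E_P[(w\cdot v)e^{iw\cdot y}]=0$ for almost every $w$. The pair $(w\cdot y,w\cdot v)$ is a Gaussian element of $L^2(P)^2$. The support of its law contains its Cameron–Martin space [3], which consists of the pairs $(\langle u,y\rangle,\langle u,v\rangle)$ with $u\in H$. The functional $(f,V)\mapsto\mathbb E_P[Ve^{if}]$ is continuous, so

$$\mathbb E_P\big[\langle u,v\rangle e^{i\langle u,y\rangle}\big]=0\qquad\text{for all }u\in H .$$

Trigonometric polynomials are dense in $C^1$ on compact subsets of Euclidean space. Hence

$$\mathbb E_P\langle v,\nabla\Psi(y)\rangle=0 \tag{7}$$

for every $C^1$ function $\Psi$ of finitely many coordinates of $H$.

Let $\pi_N$ be the projection onto the first $N$ coordinates. By compactness, $\pi_Ny\to y$ in $C^1$. So for large $N$, the map $\pi_Ny$ is a $C^1$ embedding of $\mathcal X$ into $\mathbb R^N$.

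In (7), take $\Psi=g\phi$, where $\phi$ is a $C^1$ function vanishing on the embedded manifold and $g$ is any $C^1$ function. This gives $\nabla\phi\cdot\pi_Nv=0$ almost everywhere. Finitely many such $\phi$ have gradients spanning every normal space. Thus $\pi_Nv=\pi_NDy[\eta]$ for a tangent field $\eta$.

Since $\pi_NDy$ is injective, $\eta$ does not depend on $N$, and so $v=Dy[\eta]$. Finally, every $C^1$ function on $\mathcal X$ is a $C^1$ function of $\pi_Ny$. Then (7) gives $\eta\in\mathcal N$. ∎

**Lemma 7 (Limiting Dynamics).** *In the ordered phase, the spaces $H_l$ can be identified with an increasing sequence of subspaces of one Hilbert space $H$. Under this identification there are a regular map $y$ and a constant $\varrho\in(0,1)$ such that $\|y_l-y\|_{C^1}\le C\varrho^l$. For both methods, with $\mathcal A=\mathcal A[y]$,*

$$v_{l+1}=(I-\mathcal A)v_l+n_l+e_l. \tag{8}$$

*Here $n_l$ takes values in $H_{l+1}\ominus H_l$, $\ \sum_l\|n_l\|^2\le\|\xi\|^2$, and $\|e_l\|\le C\varrho^l\|\xi\|$.*

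*Proof.* Put $\bar G_l=\sqrt2\,\mathbf 1\{w\cdot\mathbb E_Ph_l+\beta_lb>0\}$. It does not depend on $x$, and it also satisfies (2). So $u\mapsto\bar G_l\,w\cdot u$ is an isometry from $H_l$ into $H_{l+1}$. Use these maps as inclusions, and let $H$ be the completion of the union.

Let $M_l=\sup_x|w\cdot y_l(x)|$. Its moments are bounded uniformly in $l$, by Lemmas 1(b) and 2(a). The event

$$E_l=\{|w\cdot\mathbb E_Ph_l+\beta_lb|\le M_l\}$$

has conditional probability at most $M_l/\beta_l$ given $w$. Outside $E_l$, we have $G_l=\bar G_l$ and $y_{l+1}=\bar G_l\,w\cdot y_l$ for all $x$. On $E_l$, both $y_{l+1}$ and $\bar G_l\,w\cdot y_l$ are bounded by $CM_l$. Hence, for unit tangent vectors $e$,

$$|y_{l+1}(x)-y_l(x)|^2\le\frac{C\,\mathbb EM_l^3}{\beta_l},\qquad |Dy_{l+1}e-Dy_le|^2\le\frac{2\,\mathbb E[M_l(w\cdot Dy_le)^2]}{\beta_l}.$$

Since $\beta_l$ grows geometrically, $y_l$ converges geometrically in $C^1$. The limit $y$ inherits regularity.

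The function $(I-\Pi_l)Jv_l$ does not depend on $b$. Replacing $G_l$ by $\bar G_l$ in (6) therefore causes a squared error of at most

$$2\,\mathbb E_w[M_l\|Jv_l\|_P^2]/\beta_l\le C\|\xi\|^2/\beta_l .$$

By (2) for $\bar G_l$, the component of $\bar G_l(I-\Pi_l)Jv_l$ in $H_l$ is $(I-\mathcal A[y_l])v_l$. This is unchanged if $\mathcal A[y_l]$ is computed in $H$, because $y_l$ and $v_l$ take values in $H_l$.

Let $n_l$ be the remaining component. The term $\bar G_lJv_l$ lies in $H_l$, so $\|n_l\|\le\|\Pi_lJv_l\|$. Lemma 4(a) then gives $\sum_l\|n_l\|^2\le\|\xi\|^2$. Finally, Lemma 5 replaces $\mathcal A[y_l]$ by $\mathcal A$ at a geometrically small cost. ∎

**Proof of Theorem 1.**

**Step 1: Reduction.** Lemma 4 gives existence and monotonicity of the error. By linearity of (6) and Lemma 4(b), $v_L$ is the orthogonal sum of $Dh_L[\xi_0]$ and the solution of (6) started at $\xi-\xi_0$. This gives the lower bound $\|\xi_0\|^2$. It remains to show that $v_L\to0$ in the ordered phase when $\xi\perp\mathcal N$ and $\|\xi\|\le1$.

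**Step 2: Summing the new components.** Put $\mathcal T=I-\mathcal A$, and let $Q$ be the projection onto $\ker\mathcal A$. By the spectral theorem, $\mathcal T^i\to Q$ strongly and $\|\mathcal T^i-\mathcal T^{i+1}\|\le1/(i+1)$.

Fix $l_0$, and put $\omega^2=\sum_{l\ge l_0}\|n_l\|^2$. For $L>l_0$, iterating (8) gives

$$\|v_L-\mathcal T^{L-l_0}v_{l_0}\|\le\|Z_L\|+C\varrho^{l_0},\qquad Z_L=\sum_{l=l_0}^{L-1}\mathcal T^{L-1-l}n_l .$$

Let $S_{L,i}$ be the sum of the $n_l$ with $\max(l_0,L-1-i)\le l\le L-1$. Summation by parts gives

$$Z_L=\mathcal T^LS_{L,L-1}+\sum_{i=0}^{L-1}(\mathcal T^i-\mathcal T^{i+1})S_{L,i}.$$

The $n_l$ are mutually orthogonal, so $\|S_{L,L-1}\|\le\omega$. For fixed $i$, each $n_l$ occurs in $S_{L,i}$ for at most $i+1$ values of $L$. The average of $\|S_{L,i}\|$ over $N<L\le2N$ is therefore at most $\omega\sqrt{(i+1)/N}$. For $N\ge l_0$, the average of $\|Z_L\|$ is then at most

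$$\omega+\omega\sum_{i<2N}\frac1{\sqrt{N(i+1)}}\le4\omega .$$

Since $\|v_L\|$ is monotone,

$$\lim_{L\to\infty}\|v_L\|\le\|Qv_{l_0}\|+4\omega+C\varrho^{l_0}. \tag{9}$$

**Step 3: Identifying the limit.** By Lemma 6, a unit vector of $\ker\mathcal A$ has the form $Dy[\eta]$ with $\eta\in\mathcal N$. Here $\|\eta\|=1$, because $Dy$ is a limit of isometries. By Lemma 4(b), $v_{l_0}$ is orthogonal to $Dy_{l_0}[\eta]$. Hence $\|Qv_{l_0}\|\le C\varrho^{l_0}$. All three terms in (9) tend to zero as $l_0\to\infty$. ∎

**Proof of Proposition 1.** The field $\xi_0$ is smooth, by the Hodge decomposition on the weighted closed manifold $(\mathcal X,P)$. Its flow $\Phi_t$ preserves $P$. Let $S_\varepsilon(z)$ be the vector $z+\varepsilon(\xi-\xi_0)(z)$ rescaled to unit length, and put $T^\pm_\varepsilon=S_\varepsilon\circ\Phi_{\pm\varepsilon}$. These corruptions have the stated directions.

Under either one, the corrupted input is $S_\varepsilon(z)$ with $z\sim P$. A label-free method therefore returns the same feature in both cases. The clean inputs, however, are $\Phi_{-\varepsilon}(z)$ and $\Phi_\varepsilon(z)$. By the parallelogram law, the average of the two errors is at least

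$$\tfrac14\,\mathbb E_P|h_L(\Phi_\varepsilon z)-h_L(\Phi_{-\varepsilon}z)|^2=\varepsilon^2\|\xi_0\|^2+o(\varepsilon^2).\qquad∎$$

## C. Comparison with TTN and with Other Initializations

**Proof of Theorem 2.**

**Step 1: Corruptions that a fixed layer barely sees.** Choose a chart of diameter at most $1$, with first coordinate $z_1$. Let $\zeta\ne0$ be a smooth function compactly supported in it. Let $\xi_N$ be the gradient of $\zeta\sin(Nz_1)$, rescaled to unit norm. For large $N$ these fields are uniformly bounded, and they tend weakly to zero.

Put $t=Dh_l[\xi_N]$, $f=w\cdot y_l$ and $U=\mathbb E_P[Jt\mid f]$, so that $\Lambda_l(\xi_N)=\|U\|^2$. Let $j$ be the density of Lemma 2 for $v=t$. Integrating (4) and using Plancherel's theorem gives

$$I_{l,N}:=\mathbb E_w\int j^2=\frac1{\sqrt{2\pi}}\iint\left(\frac{\langle t(x),t(x')\rangle}{d_l}-\frac{\langle t(x),\Delta\rangle\langle t(x'),\Delta\rangle}{d_l^3}\right)dP\,dP. \tag{10}$$

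Splitting according to whether $|f|\le R$ gives

$$\mathbb E|U|\le\sqrt{2RI_{l,N}}+C\,\mathbb P(|f|>R)^{1/2}.$$

Also $\mathbb E|U|^{11}\le\mathbb E|Jt|^{11}\le C$. By Hölder's inequality, for every $R>0$,

$$\Lambda_l(\xi_N)\le C\Big(\sqrt{RI_{l,N}}+\mathbb P(|f|>R)^{1/2}\Big)^{9/10}. \tag{11}$$

For fixed $l$, (10) is a quadratic form in $\xi_N$ with an integrable kernel. Hence $I_{l,N}\to0$. By (11), in every phase,

$$\Lambda_l(\xi_N)\to0\quad\text{as }N\to\infty,\text{ for each }l. \tag{12}$$

**Step 2: Case (b).** We bound $\Lambda_l(\xi_N)$ by a summable sequence that does not depend on $N$.

For points in the chart, $u=x\cdot x'\ge0$, and $\kappa_l''$ is nondecreasing on $[0,1)$. The value $u'=(1+u)/2$ corresponds to input distance $r/\sqrt2$ and to a feature distance at most $d_l$. Lemma 1(a), whose proof applies to any two unit vectors, therefore gives

$$\kappa_l''(u)\le\frac{\kappa_l'(u')}{u'-u}\le\frac{12\,d_l^3}{r^5}.$$

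Differentiating the kernel along the sphere gives

$$\langle t(x),t(x')\rangle=\kappa_l'\,\xi_N(x)\cdot\xi_N(x')+\kappa_l''\,(\xi_N(x)\cdot x')(\xi_N(x')\cdot x),$$

$$\langle t(x),\Delta\rangle=-\kappa_l'\,\xi_N(x)\cdot x'.$$

Since $\xi_N(x)\perp x$, we have $|\xi_N(x)\cdot x'|\le Cr$. The integrand in (10) is thus at most $Cd_l^2/r^3$ in absolute value. Lemma 1 gives $d_l\le\min(r,C/l)$, so this is at most $Cl^{-3/2}r^{-5/2}$. By (1), $I_{l,N}\le Cl^{-3/2}$.

Each $f(x)$ is a centered Gaussian with standard deviation at most $C/l$. Taking $R=l^{-9/10}$ in (11) gives

$$\Lambda_l(\xi_N)\le Cl^{-27/25}\qquad(l\ge1).$$

By (12) and dominated convergence, $\sum_l\Lambda_l(\xi_N)\to0$. Since $\|Dh_L[\xi_N]\|=1$, Lemma 4(c) proves case (b).

**Step 3: Directions that TTN cannot see.** Now consider case (a), and use Lemma 7 for TTN. Let $S$ be a bounded skew-adjoint operator on the mean-zero functions in $L^2(P)$, and apply it to $y$ in the variable $x$. With $f=w\cdot y$, the function $w\cdot Sy=Sf$ is orthogonal to both $1$ and $f$. Hence $Sy\in\ker\mathcal A$.

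Take a singular value decomposition $y=\sum_i\sqrt{\lambda_i}\,\phi_i\,u_i$. Here $\lambda_i>0$, the $\phi_i$ are orthonormal mean-zero functions, and the $u_i\in H$ are orthonormal.

Because $\xi_N$ is tangent to $\mathcal X$, we can write $Dy[\xi_N]=\sum_ig_{N,i}u_i$. These fields take values in a fixed compact set, so the tail over $i>m$ is small uniformly in $N$ when $m$ is large. Each $g_{N,i}$ tends weakly to zero, and so does its centered version $\tilde g_{N,i}$. Define the skew-adjoint operator

$$S_N\psi=\sum_{i\le m}\lambda_i^{-1/2}\big(\tilde g_{N,i}\,\mathbb E_P[\phi_i\psi]-\phi_i\,\mathbb E_P[\tilde g_{N,i}\psi]\big).$$

Then

$$S_Ny=\sum_{i\le m}\tilde g_{N,i}u_i-\sum_{i\le m}\lambda_i^{-1/2}\phi_i\,\mathbb E_P[\tilde g_{N,i}\,y].$$

The last sum tends to zero, because $g\mapsto\mathbb E_P[gy]$ is a compact operator. Letting $N\to\infty$ and then $m\to\infty$, we obtain

$$\mathrm{dist}(Dy[\xi_N],\ker\mathcal A)\to0. \tag{13}$$

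**Step 4: Case (a).** Run (6) from $\xi_N$. Fix $l_0$, and let $z$ be the projection of $v_{l_0}$ onto $\ker\mathcal A$. By (12), Lemma 4(c), Lemma 7 and (13), as $N\to\infty$,

$$\|v_{l_0}\|\to1,\qquad \|z-v_{l_0}\|\le C\varrho^{l_0}+o(1).$$

For $l\ge l_0$, the $n_l$ are orthogonal to $v_{l_0}$, and any sum of them has norm at most $1$. Pairing (8) with $z$ gives, for all $L\ge l_0$,

$$\|v_L\|\ge\langle v_L,z\rangle\ge\|z\|^2-\|z-v_{l_0}\|-C\varrho^{l_0}.$$

Choosing $l_0$ large and then $N$ large makes the right side arbitrarily close to $1$. Monotonicity covers $L<l_0$. ∎

## D. Analysis of Linear Networks

**Proof of Theorem 3.**

**Step 1: A finite-dimensional recursion.** Diagonalize $\Sigma$ and $\Sigma'$ in a common orthonormal basis, and discard the coordinates in $\ker\Sigma'$. Let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $z_i$ be the standardized coordinates of $x'$. At every layer, the centered features $h_l(\hat x)$ and $\hat h_l$ have the forms

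$$\sum_iz_ie_i\qquad\text{and}\qquad\sum_iz_iu_i$$

for some vectors $e_i,u_i\in H_l$ with $|e_i|^2=\lambda_i$. Their means agree for $l\ge1$.

Put $\alpha_i=w\cdot e_i$ and $\gamma_i=w\cdot u_i$. The source and target variances of a channel are $|\alpha|^2$ and $|\gamma|^2$. One layer of TTN therefore gives

$$e_i^+=\alpha_i,\qquad u_i^+=\rho\,\gamma_i,\qquad \rho=|\alpha|/|\gamma| .$$

Initially, vectors with different indices are orthogonal. When this holds, the Gaussian pairs $(\alpha_i,\gamma_i)$ are independent. Flipping the sign of one pair preserves both the joint law and $\rho$, so the orthogonality persists.

The state is thus described by $s_i=|u_i|^2$ and $c_i=\langle e_i,u_i\rangle$. Initially $c_i>0$ whenever $\lambda_i>0$. After the first layer, $\sum_is_i=\sum_i\lambda_i$.

**Step 2: A Lyapunov function.** Put

$$\mathcal L=\sum_{\lambda_i>0}\lambda_i\log c_i .$$

When $c_i>0$, the variables $\alpha_i$ and $\gamma_i$ are more likely to share a sign than not, given their absolute values. Hence

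$$\mu_i=c_i^{-1}\,\mathbb E\big[\alpha_i\gamma_i\ \big|\ |\alpha_i|,|\gamma_i|\big]$$

is an almost surely positive probability density. The factor $\rho$ depends only on absolute values, so $c_i^+/c_i=\mathbb E[\mu_i\rho]>0$. Jensen's inequality gives

$$\log\frac{c_i^+}{c_i}\ge\frac{\mathbb E[\alpha_i\gamma_i\log\rho]}{c_i}=\frac{\mathbb E[\alpha_i^2\log|\alpha|]}{\lambda_i}-\frac{\mathbb E[\gamma_i^2\log|\gamma|]}{s_i}.$$

The equality uses $\mathbb E[\gamma_i\mid\alpha]=c_i\alpha_i/\lambda_i$ and $\mathbb E[\alpha_i\mid\gamma]=c_i\gamma_i/s_i$.

Let $g_i$ be independent standard Gaussians, and put $X=\sum_i\lambda_ig_i^2$ and $Y=\sum_is_ig_i^2$. Summing with weights $\lambda_i$ gives

$$\mathcal L^+-\mathcal L\ge\tfrac12\,\mathbb E[X\log(X/Y)].$$

After the first layer $\mathbb EX=\mathbb EY$, so the right side is nonnegative.

**Step 3: The limit.** Suppose $\mathcal L^+=\mathcal L$ at a state with $\sum_is_i=\sum_i\lambda_i$. Equality in Jensen's inequality forces $\rho$ to be constant, and the constant must be $1$. Then $\sum_i(\alpha_i^2-\gamma_i^2)=0$ almost surely. The summands are independent quadratic forms, so each is constant and hence zero. Thus $u_i=\pm e_i$, and positivity of $c_i$ gives $u_i=e_i$ for all $i$.

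After the first layer, the state stays in the set where $\sum_is_i=\sum_i\lambda_i$, $\ 0\le c_i\le\sqrt{\lambda_is_i}$, and $\mathcal L$ is at least its value at layer one. This set is compact. The update is continuous on it, by dominated convergence. Since $\mathcal L$ increases and is bounded, every limit point satisfies $\mathcal L^+=\mathcal L$. Therefore

$$\mathbb E|\hat h_L-h_L(\hat x)|^2=\sum_i|u_i-e_i|^2\to0 .$$

The map $h_L$ is a linear isometry, which gives the limit of $\mathrm{MSE}_L$. For Gaussian inputs, every channel remains Gaussian, so AQR coincides with TTN at every layer. ∎

## E. Finite-Width Networks

**Proof of Proposition 2.** Let $\Omega$ carry $x$ and one independent uniform tie-breaking variable per layer. Represent each channel by its clean and test-time pre-activations $(A,B)\in L^2(\Omega)^2$. Given the previous layers, these pairs are independent centered Gaussian elements with a common covariance operator. At the first layer this operator equals its infinite-width value. We show by induction that it converges to that value in trace norm, in probability.

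Convergence of the covariances implies convergence of the Gaussian laws in $W_2$. The output map

$$(A,B)\mapsto\sqrt2\,\big(A_+,\ \mathcal R(B;A)_+\big)$$

has norm at most $2\|A\|$. It is continuous wherever $B$ is atomless. This is immediate for TTN. For AQR, the uniformly distributed ranks converge in probability and the source quantile functions converge in $L^2(0,1)$, so their compositions converge in $L^2$.

By the proof of Lemma 4, $B$ is atomless for almost every channel of the infinite-width network. The laws of the outputs therefore converge in $W_2$. Couple the outputs with independent copies from the limit law, and apply the law of large numbers in the separable space of trace-class operators. The empirical second-moment operator of the outputs then converges in probability.

Adding the bias term gives the next covariance, which completes the induction. Finally, $\mathrm{MSE}_L$ is a continuous linear function of the last second-moment operator. ∎
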